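\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\del}{\partial}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\dya}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\OC}{\mathcal{O}}

\title{Sharp depth thresholds for large gradients in variational quantum search with correlated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlating the parameters of a quantum circuit is a proposed remedy for vanishing gradients. For variational versions of Grover's algorithm on $n$ qubits with $L\approx2^{cn}$ layers that share one angle, Volkoff and Coles obtained a barren plateau for $c<1/3$ and a large mean gradient for $c>1/2$, at second order in the oracle angle. We determine the tail distribution of the gradient of the exact cost functions up to factors polynomial in $n$. A barren plateau occurs if and only if $c<1$. The maximum, the variance and the mean of the absolute gradient have the smaller thresholds $1/3$, $2/5$ and $1/2$, because exponentially rare resonances dominate them. In particular, the plateau persists at the depth of optimal quantum search. We also prove that every way of sharing uniformly initialized angles among the layers gives a barren plateau for $c<1/2$, and that sharing one angle among half of the layers attains this threshold.
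\end{abstract}

\section{Introduction}\label{sec:intro}

A variational quantum algorithm uses a classical optimizer to adjust the angles of a random parameterized quantum circuit (RPQC). The optimizer has little to work with if the cost function has a barren plateau landscape (BPL), that is, if an appreciable gradient is exponentially unlikely at a random initial point \cite{mcclean,cerezo}. One proposed remedy is to let many gates share the same angle.

Unstructured search is a natural test of this proposal. Jiang, Rieffel and Wang \cite{jrw} showed that a quantum alternating operator ansatz (QAOA) \cite{farhi} with identical layers finds a marked $n$-bit string with $\OC(2^{n/2})$ oracle calls. Volkoff and Coles \cite{vc} made the rotation angle $\alpha$ variational, both in this circuit and in a less efficient version of it. Their main result states that, at depth $L\sim2^{cn-\log_2n}$, there is a BPL for $c<1/3$ and none for $c>1/2$.

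That analysis leaves three issues. It does not treat $1/3\le c<1/2$. It is carried out for the less efficient circuit at second order in the oracle angle, while the efficient circuit is treated by a numerical fit. Finally, the absence of a BPL is inferred from a lower bound on the mean absolute gradient. At exponential depth the gradient can be exponentially large, so its mean need not reflect the probability that defines a BPL.

In this work we analyze the exact cost functions. We first bound the gradient for arbitrary patterns of parameter sharing (Section~\ref{sec:any}). An angle shared by $m$ of the $L$ layers has mean absolute gradient at most $24nmL/2^n$. Hence no pattern avoids a BPL for $c<1/2$, and uncorrelated angles have a BPL for all $c<1$. We then give partially correlated circuits that attain this bound with high probability, up to a polynomial factor (Section~\ref{sec:partial}). One of them has its transition exactly at $c=1/2$.

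Our main result concerns the two perfectly correlated circuits of Ref.~\cite{vc} (Section~\ref{sec:periodic}). Let $C$ be the exact cost function of either circuit, let $\alpha$ be uniform, and let $L=2^{cn+o(n)}$. For every fixed $\epsilon>0$ we prove that
\begin{equation}
P\left(|\del_\alpha C|\ge\epsilon\right)=
\begin{cases}
0\ \text{ for large }n, & 0<c<1/3,\\
2^{-(1-c)n/2+o(n)}, & 1/3<c\le1,\\
1-o(1), & c>1,
\end{cases}
\label{eq:main}
\end{equation}
and that a BPL occurs if and only if $c<1$. This extends the BPL range of Ref.~\cite{vc} from $c<1/3$ to its true endpoint. It also corrects the conclusion drawn there for $1/2<c<1$: the mean gradient is large in that range, but the BPL persists. We obtain all moments of the gradient up to polynomial factors, and show that the transition is at $c=1$ for every periodic circuit of fixed period.

\section{Background}\label{sec:back}

We use the notion of BPL from Ref.~\cite{vc}. As in the treatment of quantum search there, each rotation angle is initialized uniformly on the whole circle.

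\begin{definition}[Barren plateau landscape]\label{def:bpl}
A sequence of smooth cost functions $C$, indexed by $n$, has a BPL with respect to a parameter $\alpha$ if for each $\epsilon>0$ there is a $b\in(0,1)$ with $P(|\del_\alpha C|\ge\epsilon)=\OC(b^n)$.
\end{definition}

Let $n$ be even, let $N=2^n$, and let $w=\ket{0}^{\otimes n}$ be the marked state. Put $J_y=\frac12\sum_j\sigma_y^{(j)}$ and $K=J_y+n/2$. All states below lie in the symmetric subspace. It has an orthonormal basis $e_0,\ldots,e_n$ with
\begin{equation}
Ke_k=ke_k,\qquad w=\sum_{k=0}^n\sqrt{p_k}\,e_k,\qquad p_k=\frac1N\binom nk .
\end{equation}
The input state is $\phi_1=(e_0+e_n)/\sqrt2$. The target $\chi$ is either $w$ or $\phi_2=e_{n/2}$. With the oracle $V(\gamma)=e^{i\gamma\dya{w}}$, define
\begin{equation}
W_{a,b}=\overleftarrow{\prod_{j=a+1,\ldots,b}}e^{i\alpha_jK}V(\gamma_j),\qquad
A=\bra{\chi}W_{0,L}\ket{\phi_1},\qquad C=1-|A|^2 .
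\label{eq:cost}
\end{equation}
Using $K$ in place of $J_y$ changes only a global phase. We write $\tau_j=e^{i\gamma_j}-1$, so that $V(\gamma_j)=1+\tau_j\dya{w}$. The two correlated circuits of Ref.~\cite{vc} are
\begin{equation}
\alpha_j=\alpha,\qquad \gamma_j=(-1)^{j-1}\gamma,\qquad L\text{ even},
\label{eq:vc}
\end{equation}
with $\gamma\in(0,\pi]$ fixed. The less efficient version has $\gamma<\pi$ and $\chi=\phi_2$. The efficient version has $\gamma=\pi$ and $\chi=w$.

Our lower bounds use Jensen's inequality in the following form. If a rational function $f$ has no pole in the open unit disc and $|z|<1$, then
\begin{equation}
\log|f(z)|\le\int\log|f|\,d\omega_z ,
\label{eq:jensen}
\end{equation}
where $\omega_z$ is the Poisson measure of $z$ on the unit circle. The measure $\omega_0$ is uniform. We write $\log_\pm x=\max(\pm\log x,0)$.

To apply (\ref{eq:jensen}), let $\tilde A$ be the amplitude with all $\gamma_j$ negated, and let $\Theta=\sum_j\alpha_j$. Complex conjugation in the basis $e_k$ negates all angles. The reflection $e_k\mapsto e_{n-k}$ fixes $w,\phi_1,\phi_2$ and sends $K$ to $n-K$. Therefore $\overline A=e^{-in\Theta}\tilde A$. If $m$ of the layers have $\alpha_j=\alpha+\text{constant}$ and the others do not depend on $\alpha$, it follows that, for real $\alpha$,
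\begin{equation}
|\del_\alpha C|=|H|,\qquad H:=\del_\alpha(A\tilde A)-inm\,A\tilde A .
\label{eq:H}
\end{equation}
The function $H$ is a polynomial in $z=e^{i\alpha}$.

\subsection{Earlier work on correlated parameters and variational search}

Variational forms of Grover's algorithm are studied in Refs.~\cite{jrw,morales,campos}. The resonance at $\alpha=2\pi/n$ that drives the circuits (\ref{eq:vc}) was found in Ref.~\cite{jrw}. The sensitivity of Grover's algorithm to systematic and random phase errors is well known \cite{long,shenvi}. Ref.~\cite{vc} is the closest work on the gradients of (\ref{eq:vc}), and we know of no later improvement of its thresholds.

Several later results address related settings. The Lie algebraic theory of BPL \cite{ragone,fontana} gives variances for circuits that form a 2-design on their dynamical group. It is applied to QAOA with a Grover mixer in Ref.~\cite{tnb}, which also discusses the Lie algebra of the transverse field search circuit. Bakalov and Grantcharov \cite{bg} prove a variance lower bound for the Grover mixer that holds at every depth, with independent angles. Bridi, Marquezino and Ambainis \cite{bma} compare the average and optimal success probabilities of QAOA, and show under spectral assumptions that they are polynomially related at constant depth. Lower bounds for correlated parameters initialized in a small region appear in Refs.~\cite{zhang,mhiri}. The relation between vanishing gradients and cost concentration is studied in Ref.~\cite{gorge}. None of these results gives the distribution of the gradient with respect to an angle shared by exponentially many layers. The classical tools that we borrow are credited where they are used.

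\section{Small gradients in arbitrarily correlated circuits}\label{sec:any}

Let $\Pi$ be the projector onto the span of $e_0$ and $e_n$. We call the range of $\Pi^\perp=1-\Pi$ the bulk. Put
\begin{equation}
g=\|\Pi w\|=\sqrt{2/N},\qquad \eta_{a,b}=\|\Pi^\perp W_{a,b}\Pi\| .
\end{equation}
The leakage $\eta$ is subadditive under products of unitaries, and a single layer has leakage at most $2g$. Thus
\begin{equation}
\eta_{a,b}\le\min\{1,\,2g(b-a)\}.
\label{eq:eta0}
\end{equation}

Leakage controls both the cost and its gradient. Since $\Pi\phi_1=\phi_1$ and $\|\Pi\chi\|\le g$, we have $|A|\le g+\eta_{0,L}$. Moreover,
\[
\del_{\alpha_j}|A|^2=2\,\mathrm{Re}\left(i\overline A\,\bra{\chi}W_{j,L}J_yW_{0,j}\ket{\phi_1}\right).
\]
Write $J_y=\Pi J_y\Pi+\Pi^\perp J_y\Pi^\perp$, and use $\|J_y\|=n/2$, $\|\Pi W_{j,L}^\dagger\chi\|\le g+\eta_{j,L}$ and $\|\Pi^\perp W_{0,j}\phi_1\|\le\eta_{0,j}$. This gives
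\begin{equation}
1-C\le(g+\eta_{0,L})^2,\qquad
|\del_{\alpha_j}C|\le n\,(g+\eta_{0,L})(g+\eta_{0,j}+\eta_{j,L}).
\label{eq:leak}
\end{equation}
The same formula gives $|\del_{\alpha_j}C|\le n$.

Call a joint distribution of the $\alpha_j$ and $\gamma_j$ \emph{shift invariant} if it is unchanged when a common constant is added to all $\alpha_j$ modulo $2\pi$. For example, one may partition the layers in any way, give each part an independent uniform angle, and add arbitrary fixed offsets.

\begin{theorem}\label{thm:any}
For every shift invariant distribution, either target, and every $j$,
\begin{equation}
E(1-C)\le\frac{18L}{N},\qquad E|\del_{\alpha_j}C|\le\frac{24nL}{N}.
\label{eq:any}
\end{equation}
In particular, an angle $\alpha$ shared by $m$ layers satisfies $E|\del_\alpha C|\le24nmL/N$.
\end{theorem}

\begin{proof}
Add an independent uniform angle $\theta$ to all $\alpha_j$, and condition on everything except $\theta$. Then $\bra{e_0}W_{a,b}\ket{e_0}$ is a polynomial in $z=e^{i\theta}$. At $z=0$ the operator $z^K$ equals $\dya{e_0}$, so the constant term is $\prod_{j=a+1}^b(1+\tau_j/N)$. By Parseval's identity,
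\[
E|\bra{e_0}W_{a,b}\ket{e_0}|^2\ge(1-2/N)^{2(b-a)}\ge1-4(b-a)/N .
\]
The same bound holds for $e_n$, by considering the top coefficient. Since
\[
\eta_{a,b}^2\le\sum_{k\in\{0,n\}}\left(1-|\bra{e_k}W_{a,b}\ket{e_k}|^2\right),
\]
we obtain $E\eta_{a,b}^2\le4g^2(b-a)$. The two bracketed factors in the gradient bound (\ref{eq:leak}) therefore have root mean squares at most $3g\sqrt L$ and $4g\sqrt L$. The Cauchy--Schwarz inequality gives (\ref{eq:any}).
\end{proof}

Evaluation at $z=0$ is also the step behind the nonlinear Plancherel identity used in quantum signal processing \cite{amt}.

If $L=2^{cn+o(n)}$ and $m=2^{c'n+o(n)}$, Markov's inequality gives a BPL whenever $c+c'<1$. Thus every pattern of sharing has a BPL for $c<1/2$. For uncorrelated layers, every rotation angle has a BPL for all $c<1$. Ref.~\cite{vc} obtained the latter statement at second order in $\gamma$, for $c=1/2$ and for angles near the end of the circuit.

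\section{Large gradients in partially correlated circuits}\label{sec:partial}

The bound on $E|\del_\alpha C|$ in Theorem~\ref{thm:any} is attained, up to a polynomial factor, by a block of correlated layers followed by uncorrelated layers.

\begin{theorem}\label{thm:partial}
Let $\chi=w$, let all $\gamma_j=\pi$, and let $2\le2m\le L\le N$. Suppose that $\alpha_1=\cdots=\alpha_m=\alpha$ and that $\alpha,\alpha_{m+1},\ldots,\alpha_L$ are independent and uniform. Then, for $t\ge1$ and with an absolute implied constant,
\begin{equation}
P\left(|\del_\alpha C|<n^{-t}\,\frac{mL}{N}\right)=\OC\left(\frac1t+\frac1n\right).
\label{eq:partial}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:partial}. The uncorrelated layers make the amplitude diffuse to a size of about $\sqrt{L/N}$, and differentiation with respect to the shared angle supplies a factor $m$.

The boundary $c+c'=1$ is therefore sharp in this range of depths. For $m=\lfloor L/2\rfloor$ there is a BPL when $c<1/2$, while for $c>1/2$ and $L\le N$ the gradient is exponentially large with probability $1-o(1)$. This RPQC contains the search circuit of Ref.~\cite{jrw}, since all of its angles may equal $2\pi/n$. By Theorem~\ref{thm:any}, no pattern of sharing has a smaller threshold.

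\section{Trainability of periodic circuits for unstructured search}\label{sec:periodic}

A \emph{periodic circuit} has $\alpha_j=\alpha+\beta_j$, where $\alpha$ is uniform and the real pairs $(\beta_j,\gamma_j)$ repeat with a period $r$ that divides $L$. We take $r$ and $\gamma_1,\ldots,\gamma_r\notin2\pi\mathbf Z$ to be independent of $n$. Either target is allowed. The circuits (\ref{eq:vc}) are periodic with $r=2$.

In this section and in Appendix~\ref{app:transfer}, $n$ is sufficiently large. Unless stated otherwise, this requirement and all constants depend only on $r$ and the $\gamma_j$. We write $C'=\del_\alpha C$ and
\[
\ell=\min\{L,\sqrt N\}.
\]

\begin{theorem}\label{thm:periodic}
Every periodic circuit satisfies, for all $\epsilon>0$,
\begin{equation}
\max_\alpha|C'|=\OC\left(\frac{nL\ell^2}{N}\right),\qquad
P(|C'|\ge\epsilon)=\OC\left(n^{3/2}\sqrt{\frac{L}{N\epsilon}}\right).
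\label{eq:upper}
\end{equation}
If $s\ge2$ and $\ell\ge n^{5s+3}$, then
\begin{equation}
P\left(|C'|\ge n^{-4s^2}\frac LN\right)\ge1-\OC(1/s).
\label{eq:typical}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:tail}
For each of the circuits (\ref{eq:vc}) there is a constant $B$ such that
\begin{equation}
P(|C'|\ge\epsilon)\ge n^{-B}\sqrt{\frac{L}{N\epsilon}}
\qquad\text{whenever}\qquad
\frac LN\le\epsilon\le n^{-B}\frac{L\ell^2}{N}.
\label{eq:tail}
\end{equation}
\end{theorem}

These theorems imply the main result. The second bound in (\ref{eq:upper}) gives a BPL for every $c<1$, and the first bound gives the first line of (\ref{eq:main}). For $c>1/3$ the quantity $L\ell^2/N$ is exponentially large. Applying (\ref{eq:tail}) at $\max\{\epsilon,L/N\}$, together with (\ref{eq:upper}), gives the second line. The third line follows from (\ref{eq:typical}), since $s$ can be any large constant. The last two lines exclude a BPL for $c\ge1$.

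\subsection{Resonances and upper bounds}

Let $T(\alpha)=W_{0,r}$ be one period of the circuit. Let $\hat T(\alpha)$ be the same product with $w$ replaced by
\[
\hat w=\frac{\Pi^\perp w}{\|\Pi^\perp w\|}=\sum_{k=1}^{n-1}\sqrt{\hat p_k}\,e_k,\qquad \hat p_k=\frac{p_k}{1-g^2}.
\]
Then $\|T-\hat T\|_2=\OC(g)$ in the Hilbert--Schmidt norm. The unitary $\hat T$ preserves the bulk, and
\[
\hat Te_0=e_0,\qquad \hat Te_n=\mu e_n,\qquad \mu=e^{in(\alpha_1+\cdots+\alpha_r)}.
\]
Let $\Delta(\alpha)\in[0,2]$ be the least distance from either of these two eigenvalues to any of the other $n$ eigenvalues of $\hat T$, counted with multiplicity. Small values of $\Delta$ mark the resonances.

\begin{lemma}\label{lem:res}
The function $\Delta$ is Lipschitz with constant $\OC(n)$. For all $\delta>0$ and all $a\le b$,
\begin{equation}
P(\Delta\le\delta)\le n\delta,\qquad \eta_{a,b}=\OC(g/\Delta).
\label{eq:res}
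\end{equation}
\end{lemma}

\begin{proof}
The number $\Delta$ is the smaller of the least singular values of $\hat T-1$ on $e_0^\perp$ and of $\hat T-\mu$ on $e_n^\perp$. Both matrices have derivatives of norm $\OC(n)$, which gives the Lipschitz bound.

The probability bound is a spectral averaging estimate of Wegner type \cite{wegner}. On $e_0^\perp$, the matrix $\hat T$ is a polynomial in $z=e^{i\alpha}$ without constant term. The traces of its positive powers thus have mean zero, and by conjugation so do those of its negative powers. Its mean eigenvalue counting measure is therefore $n$ times the uniform measure on the circle. The expected number of its eigenvalues within distance $\delta$ of $1$ is at most $n\delta/2$. The same argument applies to $\mu^{-1}\hat T$ on $e_n^\perp$, which is a polynomial in $1/z$ without constant term. Adding the two bounds gives $P(\Delta\le\delta)\le n\delta$.

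For the leakage we use the argument of Davis and Kahan \cite{dk}. Let $\Pi_T$ be the spectral projector of $T$ for the eigenvalues at distance less than $\Delta/2$ from $\{1,\mu\}$. Take orthonormal eigenbases of $T$ and of $\hat T$, the latter containing $e_0$ and $e_n$. For basis vectors with $Tx=\lambda x$ and $\hat T\hat x=\hat\lambda\hat x$,
\[
\bra{\hat x}(T-\hat T)\ket{x}=(\lambda-\hat\lambda)\langle\hat x|x\rangle .
\]
The entry $\bra{\hat x}(\Pi_T-\Pi)\ket{x}$ is $0$ or $\pm\langle\hat x|x\rangle$, and it vanishes unless $|\lambda-\hat\lambda|\ge\Delta/2$. Hence $\|\Pi_T-\Pi\|_2\le2\|T-\hat T\|_2/\Delta$. Since $\Pi_T$ commutes with $T$, every power of $T$ has leakage at most $2\|\Pi_T-\Pi\|=\OC(g/\Delta)$. By (\ref{eq:eta0}), the incomplete periods at the ends of $W_{a,b}$ add at most $4rg$.
\end{proof}

Inserting (\ref{eq:eta0}) and (\ref{eq:res}) into (\ref{eq:leak}), and summing over the layers, we find
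\begin{equation}
1-C=\OC\left(\frac1{N\Delta^2}\right),\qquad
|C'|=\OC\left(\frac{nL}{N}\min\{\ell^2,\Delta^{-2}\}\right).
\label{eq:pointwise}
\end{equation}
Together with $P(\Delta\le\delta)\le n\delta$, this proves (\ref{eq:upper}).

\subsection{Lower bounds for all periodic circuits}

When $\Delta>0$, the weak coupling to $e_0$ drives a periodic response in the bulk. It is the solution with $x_r=x_0$ of the following recursion for bulk vectors:
\begin{equation}
x_j=e^{i\alpha_jK}(x_{j-1}+b_j\hat w),\qquad b_j=\tau_j\left(1+\langle\hat w|x_{j-1}\rangle\right),\qquad j=1,\ldots,r.
\label{eq:rec}
\end{equation}
Iterating (\ref{eq:rec}) expresses $x_r$ as $\hat Tx_0$ plus a vector of norm at most $2r$ that does not depend on $x_0$. The periodic solution therefore exists, is unique, and satisfies $\|x_j\|=\OC(1/\Delta)$. Define
\begin{equation}
h(\alpha)=\begin{cases}1+\langle\hat w|x_0\rangle,&\chi=w,\\ \langle\phi_2|x_0\rangle,&\chi=\phi_2 .\end{cases}
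\end{equation}
Let $\tilde h$ be the same function for the circuit with all $\gamma_j$ negated. By the symmetry used for (\ref{eq:H}), negating the $\gamma_j$ maps the spectrum of $\hat T$ by $\lambda\mapsto\mu\overline\lambda$. This isometry exchanges $1$ and $\mu$, so $\Delta$ is unchanged. Thus $|h|$ and $|\tilde h|$ are both $\OC(1/\Delta)$.

The next lemma turns a lower bound on these functions, which do not depend on $L$, into a lower bound on the gradient. It puts no upper limit on $L$.

\begin{lemma}\label{lem:transfer}
There is a constant $c_1\ge1$ with the following property. Let $R\ge2$ and $\delta\ge n^3R/\ell$, and let
\[
G=\left\{\alpha:\ \Delta(\alpha)\ge\delta,\quad |h(\alpha)\tilde h(\alpha)|\ge\frac1{R\delta^2}\right\}.
\]
Then, for all $t\ge1$,
\begin{equation}
P\left(|C'|\ge R^{-t}\frac{L}{N\delta^2}\right)\ge\left(1-\frac{c_1}t\right)P(G).
\label{eq:transfer}
\end{equation}
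\end{lemma}

The proof is in Appendix~\ref{app:transfer}. It gives $\alpha$ an imaginary part of order $n/L$, so that a single eigenvalue of $T$ dominates the amplitude, and then returns to real angles by (\ref{eq:jensen}).

\begin{proof}[Proof of (\ref{eq:typical})]
On the bulk we have $\|\hat T\|\le|z|^r$ for $|z|\le1$. Hence the $x_j$ and $h$ are rational functions of $z$ with no pole in the open disc, and all $x_j$ vanish at $z=0$. For $\chi=w$, the value of $h$ at $z=0$ is $1$. For $\chi=\phi_2$, the last step of (\ref{eq:rec}) shows that $z^{-n/2}h$ also has no pole in the disc. Its value at $0$ has modulus $|\tau_r|\sqrt{\hat p_{n/2}}$, which is of order $n^{-1/4}$. In both cases (\ref{eq:jensen}) gives $E\log|h|\ge-\OC(\log n)$.

From $|h|=\OC(1/\Delta)$ and (\ref{eq:res}) we get $E\log_+|h|=\OC(\log n)$. It follows that $E\log_-|h|=\OC(\log n)$, and so $P(|h|<n^{-s})=\OC(1/s)$. The same holds for $\tilde h$. Also $P(\Delta<n^{-s})\le n^{1-s}\le1/s$. With $\delta=n^{-s}$ and $R=n^{4s}$ we thus have $P(G)\ge1-\OC(1/s)$. Apply Lemma~\ref{lem:transfer} with $t=s$.
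\end{proof}

This completes the proof of Theorem~\ref{thm:periodic}. Up to polynomial factors, the typical gradient of a periodic circuit is $L/N$. By Theorems~\ref{thm:any} and~\ref{thm:partial} with $m=1$, the first angle of the uncorrelated circuit with $\gamma_j=\pi$ and $\chi=w$ has a gradient of the same size for $L\le N$.

\subsection{The two variational versions of Grover's algorithm}

For the circuits (\ref{eq:vc}), the recursion (\ref{eq:rec}) can be solved explicitly near the resonance at $\alpha=2\pi/n$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $n^{17}/\ell\le v\le n^{-3}$. Consider $\alpha=2\pi/n+u$ with $v/2\le u\le v$ and $\Delta(\alpha)>0$. Put $Z=e^{i\alpha K}$ and $b_\pm=(b_1\pm b_2)/2$. The operators $1\pm Z$ are invertible on the bulk. Adding and subtracting the two steps of (\ref{eq:rec}) gives
\begin{equation}
x_0=\left(\frac{b_+Z}{1-Z}-\frac{b_-Z}{1+Z}\right)\hat w,\qquad
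x_1=\left(\frac{b_+Z}{1-Z}+\frac{b_-Z}{1+Z}\right)\hat w .
\label{eq:x01}
\end{equation}
Define
\[
\kappa=\cot\frac\gamma2,\qquad
f_1=\sum_{k=1}^{n-1}\hat p_k\cot\frac{k\alpha}2,\qquad
f_2=\sum_{k=1}^{n-1}\hat p_k\tan\frac{k\alpha}2 .
\]
In the state $\hat w$, the operators $Z/(1-Z)$ and $Z/(1+Z)$ have expectations $(-1+if_1)/2$ and $(1+if_2)/2$. Also $1/\tau_1=-(1+i\kappa)/2$ and $1/\tau_2=-(1-i\kappa)/2$. The equations for $b_1$ and $b_2$ in (\ref{eq:rec}) become
\[
\kappa b_1+f_1b_+-f_2b_-=2i,\qquad -\kappa b_2+f_1b_++f_2b_-=2i .
\]
Consequently
\begin{equation}
f_2b_-=\kappa b_+,\qquad (f_1f_2+\kappa^2)\,b_+=2if_2 .
\label{eq:bpm}
\end{equation}

The symmetry $\hat p_k=\hat p_{n-k}$ makes $f_1$ vanish at $u=0$. For $0\le u\le n^{-3}$, each $k\alpha/2$ is at distance at least $1/n$ from $\pi\mathbf Z$. Hence $|f_1'|=\OC(n^3)$ and $|f_1|=\OC(n^3v)$. In $f_2$, the terms with $k\ne n/2$ sum to $\OC(n)$. The remaining term is $-\hat p_{n/2}\cot(nu/4)$, whose modulus is of order $n^{-3/2}/v\ge n^{3/2}$. Therefore $|f_2|$ is of order $n^{-3/2}/v$, and $|f_1f_2+\kappa^2|=\OC(n^{3/2})$. By (\ref{eq:bpm}), $|b_+|$ is at least a constant times $n^{-3}/v$, and the ratio $b_-/b_+$ is real and $o(1)$.

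For $\chi=w$ we have $h=(b_++b_-)/\tau_1$. For $\chi=\phi_2$, put $\zeta=e^{in\alpha/2}$. Then (\ref{eq:x01}) gives
\[
h=\sqrt{\hat p_{n/2}}\;\frac{b_+\zeta}{1-\zeta}\left(1-\frac{b_-}{b_+}\,\frac{1-\zeta}{1+\zeta}\right).
\]
The number $(1-\zeta)/(1+\zeta)$ is purely imaginary, so $|h|\ge\sqrt{\hat p_{n/2}}\,|b_+|/2$. In both cases $|h|\ge n^{-4}/v$. Replacing $\kappa$ by $-\kappa$ gives the same bound for $\tilde h$.

Now apply Lemma~\ref{lem:transfer} with $\delta=v/n^2$, $R=n^{12}$ and $t=2c_1$. The set $G$ contains every point of our interval at which $\Delta\ge\delta$. By (\ref{eq:res}), $P(G)\ge v/(4\pi)-v/n\ge v/20$. With $B_0=12c_1$ we obtain
\[
P\left(|C'|\ge n^{-2B_0}\frac{L}{Nv^2}\right)\ge\frac v{40}.
\]
Take $B=2B_0+34$ and $v=n^{-B_0}\sqrt{L/(N\epsilon)}$. The conditions on $\epsilon$ in (\ref{eq:tail}) ensure that $n^{17}/\ell\le v\le n^{-3}$, and (\ref{eq:tail}) follows.
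\end{proof}

The tail bounds determine all moments of the gradient.

\begin{corollary}\label{cor:moments}
For the circuits (\ref{eq:vc}), any fixed $q>0$, and $L\ge n^B$, the moment $E|C'|^q$ equals
\begin{equation}
\left(\frac LN\right)^q\max\{1,\ell^{2q-1}\}
\label{eq:moments}
\end{equation}
up to a factor between $n^{-B_q}$ and $n^{B_q}$, where $B_q$ depends only on $q$ and $\gamma$.
\end{corollary}

\begin{proof}
For the upper bound, write $E|C'|^q=\int_0^\infty q\epsilon^{q-1}P(|C'|\ge\epsilon)\,d\epsilon$. Bound the probability by $1$ for $\epsilon<L/N$, and use both parts of (\ref{eq:upper}) for larger $\epsilon$. The logarithm that arises at $q=1/2$ is $\OC(n)$. For the lower bound, use $E|C'|^q\ge\epsilon^qP(|C'|\ge\epsilon)$ at the two endpoints of the range in (\ref{eq:tail}).
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Statistic of $|C'|$ & Size up to polynomial factors & Threshold in $c$\\
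\hline
Maximum & $L\ell^2/N$ & $1/3$\\
Root mean square & $L\ell^{3/2}/N$ & $2/5$\\
Mean & $L\ell/N$ & $1/2$\\
Median & $L/N$ & $1$\\
\hline
\end{tabular}
\caption{Gradient statistics of the circuits (\ref{eq:vc}) for $L=2^{cn+o(n)}$ with $c>0$. Each statistic is exponentially small below its threshold and exponentially large above it.}
\label{tab}
\end{table}

Table~\ref{tab} shows that the exponents $1/3$ and $1/2$ of Ref.~\cite{vc} belong to two different statistics. Since $EC'=0$, Corollary~\ref{cor:moments} also shows that $\mathrm{Var}\,C'$ is $L^5/4^n$, up to polynomial factors, for $n^B\le L\le2^{n/2}$. The numerical fit in Ref.~\cite{vc} was $L^5/2^{1.8n}$. Its power of $L$ is thus correct, and the asymptotic threshold for the variance is $2/5$ in place of the fitted $0.36$.

The persistence of the BPL beyond $c=1/2$ can already be seen at second order in $\gamma$. The truncated cost of Ref.~\cite{vc} is $1-\kappa_nS(\alpha)^2$, where $\kappa_n=\OC(1/N)$ and $S=\sum_{j=0}^{L-1}(-1)^j\cos(nj\alpha/2)$. Summing a geometric series gives $|S|\le1/|\cos(n\alpha/4)|$, and summation by parts gives $|S'|=\OC(nL/|\cos(n\alpha/4)|)$. Its gradient therefore exceeds $\epsilon$ with probability $\OC(\sqrt{nL/(N\epsilon)})$.

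\subsection{Gradient flow}

Even for $c>1$, where there is no BPL, following the gradient does not train a periodic circuit.

\begin{corollary}\label{cor:flow}
Consider a periodic circuit whose depth grows faster than every power of $n$. With probability $1-o(1)$ over the initial angle, the flow $\dot\alpha=-C'(\alpha)$ satisfies $1-C=\OC(n^6/N)$ at all times.
\end{corollary}

\begin{proof}
Divide the circle into $n^5$ equal arcs. Call an arc good if $\Delta\ge n^{-3}$ on all of it and $|C'|\ge n^{12}/N$ on at least half of it. By the Lipschitz bound, an arc that violates the first condition has $\Delta\le2n^{-3}$ throughout. Such arcs have total probability at most $2n^{-2}$. By (\ref{eq:typical}), $P(|C'|<n^{12}/N)\to0$. So the fraction of good arcs tends to $1$.

On a good arc the total variation of $C$ is at least $\pi n^7/N$, whereas $0\le1-C=\OC(n^6/N)$ by (\ref{eq:pointwise}). Thus $C$ is not monotone there, and $C'$ has a zero. With probability $1-o(1)$, the arc containing the initial angle and both of its neighbours are good. The flow cannot cross a zero of $C'$, so it stays in these three arcs.
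\end{proof}

\section{Conclusions}

For the perfectly correlated variational versions of Grover's algorithm, the BPL ends at depth $2^{n+o(n)}$, the oracle complexity of classical search. Near depth $2^{n/2}$, large gradients occur only on a fraction $2^{-n/4+o(n)}$ of the angles. A transition at the oracle complexity of quantum search, as proposed in Ref.~\cite{vc}, does occur when only half of the layers are correlated. No shift invariant pattern of sharing has an earlier transition.

Large gradients alone do not make these circuits useful. Under any shift invariant initialization the mean success probability is $\OC(L/2^n)$, as for classical guessing, and gradient flow in a deep periodic circuit is trapped near its starting point. Our results do not cover initializations concentrated in an exponentially narrow window around $2\pi/n$. We have not optimized the powers of $n$, and it remains open whether the suitably rescaled gradient has a limiting distribution.

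\appendix

\section{Proof of (\ref{eq:partial})}\label{app:partial}

We may assume that $n$ is large and $t\ge10$. Put $d=L-m\ge L/2$. Number the independent layers from the end of the circuit, by setting $U_j=z_j^KV(\pi)$ with $z_j=e^{i\alpha_{L+1-j}}$ for $1\le j\le d$. Define
\[
M_j=\bra{w}U_1\cdots U_j\ket{e_0},\qquad
\xi_j=\bra{w}U_1\cdots U_j\ket{w},\qquad
S_j=\sum_{k=1}^j|\xi_k|^2,
\]
and let $X_j=\sqrt N(1-2/N)^{-j}M_j$, so that $X_0=1$.

\emph{Step 1: a martingale.} The quantity $X_j$ is a polynomial in $z_j$ whose value at $z_j=0$ is $X_{j-1}$. Thus $(X_j)$ is a martingale, and by (\ref{eq:jensen}) the average of $\log|X_j|$ over $z_j$ is at least $\log|X_{j-1}|$. Such sequences are known as Hardy martingales \cite{garling}. From $U_je_0=e_0+2N^{-1/2}U_jw$ we get
\[
X_j-X_{j-1}=2(1-2/N)^{-j}\left(\xi_j+N^{-1/2}M_{j-1}\right).
\]
Since $j\le N$, this implies
\begin{equation}
|X_j-X_{j-1}|=\OC(1),\qquad |\xi_j|^2\le|X_j-X_{j-1}|^2+2/N .
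\label{eq:incr}
\end{equation}

\emph{Step 2: the sum $S_d$ is large.} A lower bound on the mean of a similar return probability appears in Lemma 3.3 of Ref.~\cite{bg}. We need a bound that holds with high probability, and use a determinant argument from regression theory \cite{laiwei}. Let
\[
v_0=w,\qquad v_k=(U_k\cdots U_1)^\dagger w,\qquad \Gamma_k=1+\sum_{j=0}^k\dya{v_j}.
\]
The matrix determinant lemma gives $\det\Gamma_{k-1}/\det\Gamma_k=1-\bra{v_k}\Gamma_k^{-1}\ket{v_k}$. Using the Cauchy--Schwarz inequality and then $x\le-\log(1-x)$,
\[
\sum_{k=1}^d\frac1{\bra{v_k}\Gamma_k\ket{v_k}}
\le\sum_{k=1}^d\bra{v_k}\Gamma_k^{-1}\ket{v_k}
\le\log\det\Gamma_d\le(n+1)\log(d+2).
\]
We have $\langle v_k|v_{k-j}\rangle=\bra{w}U_k\cdots U_{k-j+1}\ket{w}$, and the $U_j$ are independent and identically distributed. Hence $\bra{v_k}\Gamma_k\ket{v_k}$ has the law of $2+S_k$. Since $S_k\le S_d$, it follows that $d\,E[(2+S_d)^{-1}]=\OC(n^2)$. Markov's inequality gives
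\begin{equation}
P(2+S_d\le d/n^3)=\OC(1/n).
\label{eq:S}
\end{equation}

\emph{Step 3: the martingale becomes large.} Let $\rho^2=d/n^4$. Let $\sigma$ be the first index $j\le d$ with $|X_j|\ge\rho$, and set $\sigma=\infty$ if there is none. We claim that
\begin{equation}
P(\sigma=\infty)=\OC(1/n).
\label{eq:sigma}
\end{equation}
If $\rho\le1$, then $\sigma=0$. Otherwise $|X_{\min(\sigma,d)}|=\OC(\rho)$, because the increments are bounded. Orthogonality of martingale increments, (\ref{eq:incr}) and $d\le N$ then give $E(2+S_{\min(\sigma,d)})=\OC(\rho^2)$. Therefore
\[
P\left(\sigma=\infty,\ 2+S_d>d/n^3\right)=\OC(\rho^2n^3/d)=\OC(1/n).
\]
Together with (\ref{eq:S}), this proves (\ref{eq:sigma}).

\emph{Step 4: the gradient.} Here $\tilde A=A$. As a polynomial in $z=e^{i\alpha}$, the amplitude $A$ has constant term $2^{-1/2}(1-4/N)(1-2/N)^{m-1}M_d$. The constant term of $H$ in (\ref{eq:H}) therefore has modulus
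\[
\frac{nm}{2N}(1-4/N)^2(1-2/N)^{2(L-1)}|X_d|^2\ \ge\ \frac mN|X_d|^2,
\]
where we used that $L\le N$ and $n$ is large. Apply (\ref{eq:jensen}) in $z$, and then successively in $z_d,\ldots,z_{j+1}$. On the event $\{\sigma=j\}$ this gives
\[
E\left(\log|\del_\alpha C|\ \big|\ z_1,\ldots,z_j\right)\ge\log Y,\qquad Y:=m\rho^2/N .
\]
By Theorem~\ref{thm:any}, $E|\del_\alpha C|/Y\le48n^5$. Hence
\[
E\left(\mathbf 1_{\sigma<\infty}\log_-\frac{|\del_\alpha C|}Y\right)\le E\log_+\frac{|\del_\alpha C|}Y\le\log(1+48n^5).
\]
Since $n^{-t}mL/N\le n^{5-t}Y$, Markov's inequality and (\ref{eq:sigma}) give (\ref{eq:partial}). \qed

\section{Proof of (\ref{eq:transfer})}\label{app:transfer}

We may assume that $G$ is nonempty, so that $\delta\le2$. Fix $\alpha_0\in G$ and put $\nu=L/r$. We use repeatedly that $g\le\sqrt2/\ell$, $L\ge\ell$ and $\ell\delta\ge n^3R$. In particular $g/\delta\le n^{-3}$.

\emph{Step 1: an isolated eigenvalue.} This step is standard analytic perturbation theory \cite{kato}. Consider complex $\alpha$ in the disc $|\alpha-\alpha_0|\le c_0\delta/n$, where $c_0>0$ is a small constant. There
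\[
\|T(\alpha)-\hat T(\alpha)\|=\OC(g),\qquad \|\hat T(\alpha)-\hat T(\alpha_0)\|=\OC(c_0\delta).
\]
So both $T(\alpha)$ and $\hat T(\alpha)$ are within $\delta/8$ of the unitary $\hat T(\alpha_0)$.

On the circle $|\zeta-1|=\delta/2$, the resolvent of $\hat T(\alpha_0)$ has norm at most $2/\delta$. Every matrix within $\delta/8$ of $\hat T(\alpha_0)$ thus has resolvent norm at most $8/(3\delta)$ on this circle, and has exactly one eigenvalue inside it. For $\hat T(\alpha)$ the eigenvalue is $1$, with Riesz projector $\dya{e_0}$. For $T(\alpha)$, denote the eigenvalue by $\lambda(\alpha)$ and its rank one Riesz projector by $Q(\alpha)$. Both are analytic in $\alpha$. The resolvent identity and the relation $(\lambda-1)Qe_0=Q(T-\hat T)e_0$ give
\[
\|Q(\alpha)-\dya{e_0}\|=\OC(g/\delta),\qquad |\lambda(\alpha)-1|=\OC(g).
\]

The radius $3n/L$ is less than half of $c_0\delta/n$. For $|\alpha-\alpha_0|\le3n/L$, Cauchy's estimate therefore gives
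\begin{equation}
\|Q(\alpha)-Q(\alpha_0)\|=\OC\left(\frac{gn^2}{L\delta^2}\right),\qquad
|\lambda(\alpha)-\lambda(\alpha_0)|=\OC\left(\frac{gn^2}{L\delta}\right).
\label{eq:cauchy}
\end{equation}
Since $|\lambda(\alpha_0)|=1$ and $gn^2/\delta\le1/n$, it follows that
\begin{equation}
\lambda(\alpha)^\nu=\lambda(\alpha_0)^\nu\left(1+\OC(gn^2/\delta)\right).
\label{eq:power}
\end{equation}

\emph{Step 2: the projector at $\alpha_0$.} Let $x_j$ be the periodic solution of (\ref{eq:rec}) at $\alpha_0$. Using $\|w-\hat w\|=\OC(g)$ and $\|x_j\|=\OC(1/\delta)$, we have
\[
e^{i\alpha_jK}V(\gamma_j)\left(e_0+N^{-1/2}x_{j-1}\right)=e_0+N^{-1/2}x_j+\OC(g^2/\delta).
\]
Thus $\psi=e_0+N^{-1/2}x_0$ satisfies $\|T(\alpha_0)\psi-\psi\|=\OC(g^2/\delta)$. All eigenvalues of the unitary $T(\alpha_0)$ other than $\lambda(\alpha_0)$ are at distance at least $\delta/2$ from $1$. Hence $\|\psi-Q(\alpha_0)\psi\|=\OC(g^2/\delta^2)$. Also $\|\psi\|^2=1+\OC(g^2/\delta^2)$, so the orthogonal projector $Q(\alpha_0)$ equals $\dya{\psi}+\OC(g^2/\delta^2)$. Finally, $\langle\psi|\phi_1\rangle=1/\sqrt2$ and $\langle\chi|\psi\rangle=N^{-1/2}(h(\alpha_0)+\OC(g^2/\delta))$. Therefore
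\begin{equation}
\bra{\chi}Q(\alpha_0)\ket{\phi_1}=\frac{h(\alpha_0)}{\sqrt{2N}}+\OC(g^2/\delta^2).
\label{eq:proj}
\end{equation}

\emph{Step 3: the other eigenvalues.} Put $\alpha_*=\alpha_0+2in/L$, and let $D$ be the disc of radius $n/L$ about $\alpha_*$. For $\alpha\in D$, the two largest singular values of each layer are $1$ and $e^{-\mathrm{Im}\,\alpha}\le e^{-n/L}$. The second exterior power of $T^\nu$ thus has norm at most $e^{-n}$.

Let $x'$ be a unit vector in the range of $Q=Q(\alpha)$, and let $x\in\ker Q$. Then
\[
|\lambda|^\nu\,\mathrm{dist}(T^\nu x,\mathbf Cx')=\|T^\nu x'\wedge T^\nu x\|\le e^{-n}\|x\| .
\]
The operator $1-Q$ fixes $T^\nu x$ and annihilates $x'$, so $\|T^\nu x\|\le\|1-Q\|\,\mathrm{dist}(T^\nu x,\mathbf Cx')$. With (\ref{eq:power}), this gives $\|T^\nu(1-Q)\|=\OC(e^{-n})=\OC(g^2)$.

Combining this bound with (\ref{eq:cauchy})--(\ref{eq:proj}), we obtain, uniformly on $D$,
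\begin{equation}
A(\alpha)=\frac{\lambda(\alpha_0)^\nu}{\sqrt{2N}}\left(h(\alpha_0)+\OC\left(\frac{n^2}{\ell\delta^2}\right)\right).
\label{eq:amp}
\end{equation}

\emph{Step 4: the value of $H$ at $\alpha_*$.} The estimate (\ref{eq:amp}) also holds for $\tilde A$, with $\tilde h$ in place of $h$ and another constant phase. Since $|h|,|\tilde h|=\OC(1/\delta)$ and $n^2/(\ell\delta)\le1/(nR)$, there is a real constant $\varphi$ such that, on $D$,
\[
A\tilde A=\frac{e^{i\varphi}}{2N}\left(h(\alpha_0)\tilde h(\alpha_0)+\OC\left(\frac1{nR\delta^2}\right)\right).
\]
By Cauchy's estimate, the derivative of $A\tilde A$ at $\alpha_*$ is $\OC(L/(n^2NR\delta^2))$. Use (\ref{eq:H}) with $m=L$, and recall that $\alpha_0\in G$. At the point $z_*=e^{i\alpha_*}$ we get
\begin{equation}
|H(z_*)|\ge\frac{nL}{4NR\delta^2}.
\label{eq:Hlow}
\end{equation}

\emph{Step 5: return to real angles.} Decrease $c_0$ if necessary, so that $\Delta\ge\delta/2$ on the real arc $|\alpha-\alpha_0|\le c_0\delta/n$. By (\ref{eq:pointwise}), on this arc
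\[
|H|\le M:=\frac{c_2nL}{N\delta^2}
\]
for a constant $c_2\ge1$. On the rest of the circle, $|H|\le nL\le4NM$.

Since $1-|z_*|\le2n/L$, the Poisson measure $\omega_{z_*}$ gives the complement of the arc a mass of $\OC(n^2/(L\delta))=\OC(1/n)$. Therefore
\[
\int\log_+(|H|/M)\,d\omega_{z_*}\le\OC(1/n)\log(4N)=\OC(1).
\]
By (\ref{eq:jensen}) and (\ref{eq:Hlow}), $\int\log(|H|/M)\,d\omega_{z_*}\ge-\log(4c_2R)$. Since $R\ge2$, it follows that $\int\log_-(|H|/M)\,d\omega_{z_*}\le c_1\log R$ for a constant $c_1\ge1$. Let $\mathcal S$ be the set of real angles at which $|C'|\ge MR^{-t}$. Markov's inequality gives
\[
\omega_{z_*}(\mathcal S)\ge1-c_1/t\qquad\text{for every }\alpha_0\in G .
\]

The set $\mathcal S$ does not depend on $\alpha_0$. As $\alpha_0$ runs uniformly over the whole circle, the average of $\omega_{z_*}$ is the uniform measure. Hence $P(\mathcal S)\ge(1-c_1/t)P(G)$. Since $M\ge L/(N\delta^2)$, this proves (\ref{eq:transfer}). \qed

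\end{document}
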